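# Minimax Rates for Clustering $k$ Gaussians with Small and Sparse Mean Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Azizyan, Singh and Wasserman bounded the error of learning the optimal clustering of two equally weighted, weakly separated Gaussians whose means differ in few coordinates. They left mixtures of $k$ Gaussians open. We determine the minimax error for every $k$, with equal, balanced or arbitrary weights. The bounds match up to constants depending only on $k$, for every sample size, dimension, sparsity $s\ge2$ and separation below the noise level. For $k\ge3$ the error has a fourth-root regime that is absent for two components, and allowing light components raises the cost of the dimension from the fourth to the sixth power of the inverse separation. For equal or balanced weights we also give a polynomial-time procedure, which is optimal throughout the non-sparse case.

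## 1 Introduction

When the groups in a population overlap heavily, individual labels cannot be recovered. One can still try to learn the partition of the feature space that would be used if the distribution were known. In high dimensions this is realistic if only a few features distinguish the groups.

Azizyan, Singh and Wasserman (2013) studied this problem for two spherical Gaussians of equal weight. Suppose there are $n$ observations and $d$ features, of which $s$ are relevant, and that the means are $\rho\le1$ standard deviations apart. Under mild restrictions on these parameters, they showed that the minimax probability $R_n$ of disagreeing with the optimal partition satisfies
$$
\min\Big\{1,\frac1{\rho^2}\sqrt{\frac{s\log(d/s)}n}\Big\}\lesssim R_n\lesssim\frac1{\rho^2}\sqrt{\frac{s\log(ns)}n}+\frac1\rho\Big(\frac{s^2\log(nd)}n\Big)^{1/4}.
$$
They conjectured that the lower bound is the true order, and proposed extending the theory to general mixtures of $k$ Gaussians. We carry out that extension for spherical components. Write $\varepsilon=\sqrt{s\log(ed/s)/n}$, and truncate all rates at one. Our results are as follows.

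- With $k$ equally weighted components, the minimax error is of order
$$\min\Big\{\frac{\varepsilon}{\rho^k},\frac{\sqrt\varepsilon}{\rho}\Big\}+\frac1{\rho^k\sqrt n}.$$
The means need not be bounded or in general position. The case $k=2$ is the conjectured rate.
- With unknown weights bounded away from zero, the last term becomes $\rho^{-2k}n^{-1/2}$. With arbitrary weights and $k\ge3$, a further term $\varepsilon/\rho^3$ appears. Both rates are tight.
- For equal or balanced weights, a polynomial-time procedure is optimal when $s=d$, and in an explicit range of sparse problems.

**Related Work.** Much is now known about two sparse components. Verzelen and Arias-Castro (2017) treat detection and feature selection. Jin, Ke and Wang (2017) and Löffler, Wein and Bandeira (2022) treat label recovery and its computational limits. Cai, Ma and Zhang (2019) obtain optimal excess risk with unknown covariance, given a good initializer and separation of constant order. For two equal weights, the order $\varepsilon/\rho^2$ is what sparse PCA theory (Vu and Lei, 2012) leads one to expect, and we do not regard that case as the new content here.

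For general $k$ and overlapping components, work has concentrated on the mixing measure. Heinrich and Kahn (2018) and Wu and Yang (2020) found the optimal rates on the line. The closest paper to ours is Doss, Wu, Yang and Zhou (2023). For bounded means without separation, they prove the Wasserstein rate $(d/n)^{1/4}+n^{-1/(4k-2)}$ and the Hellinger rate $\sqrt{d/n}$. Hundrieser, Manole, Litskevich and Munk (2025) give local rates for uniform weights in fixed dimension. Nguyen, Le, Rinaldo and Ho (2026) give separation-dependent bounds for maximum likelihood, and Pham, Rinaldo and Ho (2026) do so for penalized likelihood with sparse means. To our knowledge, the joint dependence of the minimax clustering error on dimension and small separation has not been determined for $k\ge3$ or for unknown weights.

Several of our tools come from this literature. Estimating a subspace and then fitting inside it follows Vempala and Wang (2004) and Doss et al. Moment matching and interpolating test functions follow Wu and Yang; we use trigonometric test functions so that the means may be unbounded. Symmetric polynomials are used for uniform weights by Hundrieser et al. The loss of a factor $\rho^{2k-1}$ in estimating weights is familiar from super-resolution (Batenkov, Goldman and Yomdin, 2021). Minimum distance estimation over a VC class is classical (Devroye and Lugosi, 2001). Our efficient procedure starts with the variance screening of Johnstone and Lu (2009) and Azizyan et al. It then enlarges the principal subspace, in a sparse trigonometric analogue of the range finder that He and Cheng (2026) use for density estimation.

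## 2 Problem Setup

Fix $k\ge2$. The constants $c,C$, and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $k$. The common variance $\sigma^2$ is known and we rescale it to one, so a separation $\lambda$ becomes $\rho=\lambda/\sigma$. Throughout, $0<\rho\le1$, $2\le s\le d$ and $n\ge1$.

A parameter $\theta=(w_j,\mu_j)_{j=1}^k$ consists of a probability vector $w$ and means $\mu_j\in\mathbb R^d$. We observe $n$ independent draws from
$$P_\theta=\sum_{j=1}^kw_j\,\mathcal N(\mu_j,I).$$
The set $S(\theta)$ of relevant features consists of the coordinates on which the $k$ means are not all equal. We consider three nested classes:
$$
\begin{aligned}
\Theta^{\rm all}&=\{\theta:\ \|\mu_i-\mu_j\|\ge\rho\text{ for }i\ne j,\ |S(\theta)|\le s\},\\
\Theta^{\rm bal}&=\{\theta\in\Theta^{\rm all}:\ w_j\ge1/(2k)\text{ for all }j\},\\
\Theta^{\rm eq}&=\{\theta\in\Theta^{\rm all}:\ w_j=1/k\text{ for all }j\}.
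\end{aligned}
$$
The Bayes rule is $F_\theta(x)=\arg\max_jw_je^{-\|x-\mu_j\|^2/2}$, with ties going to the smallest index. The loss of a rule $F:\mathbb R^d\to\{1,\dots,k\}$ and the minimax risk are
$$
L_\theta(F)=\min_\pi P_\theta(F_\theta\ne\pi\circ F),\qquad R_n(\Theta)=\inf_{\hat F}\sup_{\theta\in\Theta}\mathbb E_\theta L_\theta(\hat F),
$$
where $\pi$ ranges over permutations. For $k=2$, the class $\Theta^{\rm eq}$ and the loss are those of Azizyan et al. Set
$$
\varepsilon=\sqrt{\frac{s\log(ed/s)}n},\qquad T=\min\Big\{\frac\varepsilon{\rho^k},\frac{\sqrt\varepsilon}\rho\Big\}.
$$
We write $\phi,\Phi$ for the standard normal density and distribution function, and $\mathrm i=\sqrt{-1}$. For a set of directions $U\subseteq\mathbb R^d$, let
$$K_U(P,Q)=\sup_{u\in U,\ t\in\mathbb R}\big|P(u^Tx\le t)-Q(u^Tx\le t)\big|.$$

## 3 Minimax Bounds

### 3.1 Equal weights setting

Split the sample into halves, with empirical measures $\mathbb P_1$ and $\mathbb P_2$. Each minimization below is carried out to within $1/n$, and may be restricted to a countable dense set.

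*Stage 1.* Let $U$ be the set of vectors with at most $2s$ nonzero entries. Let $\tilde\theta$ minimize $K_U(\mathbb P_1,P_{\theta'})$ subject to $|S(\theta')|\le s$. Let $V$ be the span of the differences $\tilde\mu_i-\tilde\mu_j$.

*Stage 2.* Let $\hat\theta$ minimize $K_V(\mathbb P_2,P_{\theta'})$ over parameters with equal weights and means in $V$. Output $\hat F=F_{\hat\theta}$.

This estimator does not use $\rho$.

**Theorem 1 (Upper bound).**
$$\sup_{\theta\in\Theta^{\rm eq}}\mathbb E_\theta L_\theta(\hat F)\lesssim T+\frac1{\rho^k\sqrt n}.$$

**Theorem 2 (Lower bound).**
$$R_n(\Theta^{\rm eq})\gtrsim\min\Big\{1,\ T+\frac1{\rho^k\sqrt n}\Big\}.$$

For $k=2$ these give $R_n\asymp\min\{1,\varepsilon/\rho^2\}$. Taking $s=d$ also removes the logarithm from the non-sparse upper bound of Azizyan et al.

For $k\ge3$ the term $T$ has an elbow. It equals $\sqrt\varepsilon/\rho$ on the range $\rho^{2k-2}\le\varepsilon\le\rho^2$, and takes the parametric form $\varepsilon/\rho^k$ only below it. A fourth-root rate is therefore avoidable for two components and unavoidable for three or more.

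### 3.2 Unknown weights setting

A fit with free weights may split one component in two. This barely changes the density, but it can change the Bayes rule completely, so we penalize it. Let $\operatorname{def}(\theta')$ be the least total weight of components whose deletion leaves means that are pairwise more than $\rho/2$ apart. Keep Stage 1, and in Stage 2 minimize
$$K_V(\mathbb P_2,P_{\theta'})+\rho^{2k-1}\operatorname{def}(\theta')$$
over all parameters with means in $V$. Define
$$r^{\rm bal}=T+\frac1{\rho^{2k}\sqrt n},\qquad r^{\rm all}=r^{\rm bal}+\frac{\varepsilon}{\rho^{\min(k,3)}}.$$

**Theorem 3 (Upper bound).** For $\star\in\{\mathrm{bal},\mathrm{all}\}$, this estimator satisfies
$$\sup_{\theta\in\Theta^\star}\mathbb E_\theta L_\theta(\hat F)\lesssim r^\star.$$

**Theorem 4 (Lower bound).** For $\star\in\{\mathrm{bal},\mathrm{all}\}$,
$$R_n(\Theta^\star)\gtrsim\min\{1,r^\star\}.$$

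The sample size that is necessary and sufficient for a small constant risk therefore has the following order.

| Weights | Sample size |
|---|---|
| equal | $s\log(ed/s)\,\rho^{-4}+\rho^{-2k}$ |
| balanced, or arbitrary with $k=2$ | $s\log(ed/s)\,\rho^{-4}+\rho^{-4k}$ |
| arbitrary with $k\ge3$ | $s\log(ed/s)\,\rho^{-6}+\rho^{-4k}$ |

The power of $\rho$ that grows with $k$ never multiplies the dimension. The sixth power arises because a component of weight about $\varepsilon/\rho^2$ can hide in an unknown direction. Taking that weight from a heavy component moves the main decision boundary by about $\varepsilon/\rho^3$.

### 3.3 A polynomial-time procedure

Stage 1 searches over supports. We next replace it with an efficient method. We count real arithmetic operations, and treat singular value decompositions, elementary functions and random draws as primitives. Put
$$\bar\varepsilon=\sqrt{d/n}\quad\text{if }s=d,\qquad\bar\varepsilon=s\sqrt{\log(nd)/n}\quad\text{if }s<d.$$

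**Theorem 5 (Efficient upper bound).** Let $(\Theta,m)$ be $(\Theta^{\rm eq},k)$ or $(\Theta^{\rm bal},2k)$. There are a constant $c>0$ and a randomized estimator, running in time polynomial in $n$ and $d$ for fixed $k$, such that whenever $\bar\varepsilon\le c\rho^2$,
$$\sup_{\theta\in\Theta}\mathbb E_\theta L_\theta(\hat F)\lesssim\min\Big\{\frac\varepsilon{\rho^k},\frac{\sqrt{\bar\varepsilon}}\rho\Big\}+\frac1{\rho^m\sqrt n}.$$

For $s=d$ this estimator is always minimax optimal, since the minimax risk is of order one when the condition fails. For $s<d$ it is optimal under the condition if also $\varepsilon\le\rho^{2k-2}$, which is automatic for $k=2$. Up to its constant, the condition is the one under which the sparse upper bound of Azizyan et al. is nontrivial.

## 4 Proofs of the Lower Bounds

The loss depends on the true distribution, so it is not a metric. We avoid this difficulty by using mixtures whose densities dominate a multiple of one fixed Gaussian density. Each term of the rates then comes from its own construction.

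Let $\gamma=\mathcal N(0,I)$ and $\ell_\theta=dP_\theta/d\gamma$. Define the pseudometric $D(F,F')=\min_\pi\gamma(F\ne\pi\circ F')$. Call $\theta$ *centered* if $\sum_jw_j\mu_j=0$ and $\max_j\|\mu_j\|\le2k$.

**Proposition 1.** Let $\theta,\theta'$ be centered, and let $\nu=\sum_jw_j\delta_{\mu_j}-\sum_jw_j'\delta_{\mu_j'}$. Then $L_\theta(F)\gtrsim D(F_\theta,F)$ for every $F$, and
$$\mathrm{KL}(P_\theta,P_{\theta'})\le\chi^2(P_\theta,P_{\theta'})\lesssim\iint e^{a^Tb}\,d\nu(a)\,d\nu(b).\tag{1}$$
For any rules $F,F'$ and any label $j$, the cells $A=F^{-1}(j)$ and $A'=F'^{-1}(j)$ satisfy
$$D(F,F')\ge\min\{\gamma(A\cap A'),\gamma(A\triangle A')\}.\tag{2}$$

*Proof.* Jensen's inequality gives $\ell_\theta(x)=\sum_jw_je^{\mu_j^Tx-\|\mu_j\|^2/2}\ge e^{-2k^2}$. This proves the first claim. It also gives $\chi^2\lesssim\int(\ell_\theta-\ell_{\theta'})^2d\gamma$, and expanding the square yields (1). For (2), a permutation that fixes $j$ errs on all of $A\triangle A'$, and any other permutation errs on all of $A\cap A'$. ∎

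**Proposition 2.** Either of the following implies $R_n(\Theta)\gtrsim\delta$.

(a) There are a centered $\theta_0\in\Theta$ and a random centered $\theta_v\in\Theta$ such that always $D(F_{\theta_0},F_{\theta_v})\ge2\delta$, and $\chi^2(\mathbb E_vP_{\theta_v}^n,P_{\theta_0}^n)\le1$.

(b) There are $M\ge16$ centered parameters in $\Theta$ whose Bayes rules are pairwise at least $2\delta$ apart in $D$, and a law $Q$ with $n\,\mathrm{KL}(P_\theta,Q)\le\frac14\log M$ for each of them.

*Proof.* In (a), use an estimator $\hat F$ to decide for $\theta_0$ when $D(\hat F,F_{\theta_0})<\delta$. The total variation distance is at most $1/2$, so the two error probabilities sum to at least $1/2$. In (b), choose the Bayes rule nearest to $\hat F$. By Fano's inequality the average error probability is at least $1-\frac14-\frac{\log2}{\log M}\ge\frac12$. In both cases an error forces $\hat F$ to be at least $\delta$ from the true rule, and Proposition 1 applies. ∎

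For a single alternative, the divergence condition in (a) holds if the one-sample $\chi^2$ divergence is at most $1/(2n)$.

We also need a prior on sparse directions. The following is a block version of a lemma of Cai, Ma and Wu (2015).

**Lemma 1.** There is a random unit vector $v\perp e_1$ with $s-1$ nonzero entries such that, for an independent copy $v'$,
$$\mathbb E\exp\big(n\varepsilon^2(v^Tv')^2/64\big)\le\sqrt2 .$$
Its support contains $\lfloor e^{n\varepsilon^2/512}\rfloor$ vectors with pairwise inner products in $[-\frac12,\frac12]$.

*Proof.* Let $r=s-1$, $q=\lfloor(d-1)/r\rfloor$ and $L=\log(eq)$. Since $q\ge\max\{1,d/(2s)\}$, we have $rL\ge n\varepsilon^2/4$. Take $r$ disjoint blocks of $q$ coordinates, avoiding the first coordinate. Independently in each block, give one uniformly chosen coordinate the value $\pm r^{-1/2}$ with a uniform sign.

Then $W=r\,v^Tv'$ is a sum of $r$ independent variables, each with moment generating function $1+(\cosh t-1)/q$. For $|t|\ge L/2$ this is at most $e^{|t|}\le e^{2t^2/L}$. For $|t|\le L/2$ it is at most $1+\frac12t^2e^{1-L/2}\le1+t^2/L$. Hence $\mathbb Ee^{tW}\le e^{2rt^2/L}$ for all $t$. With $a=L/(16r)$ and an independent standard normal $Z$,
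$$\mathbb Ee^{aW^2}=\mathbb Ee^{\sqrt{2a}ZW}\le\mathbb Ee^{Z^2/4}=\sqrt2.$$
This proves the first claim. Markov's inequality now gives $\Pr(|v^Tv'|>\frac12)\le\sqrt2e^{-n\varepsilon^2/256}$. The second claim follows by a union bound over pairs of independent draws. ∎

*Proof of Theorem 2.* It suffices to prove each term separately.

**A rotated polygon.** Place the means at the vertices of a regular $k$-gon of radius $r=k\rho$ about the origin, in the first two coordinates. For $k=2$ these are two antipodal points. The alternative is the rotation by an angle $t\le\pi/k$. Both parameters are centered and lie in $\Theta^{\rm eq}$. The cells are sectors of angle $2\pi/k$, so (2) gives $D\ge\min\{1/(2k),t/\pi\}$.

The integral in (1) equals $2\Psi(0)-2\Psi(t)$, where
$$\Psi(t)=\frac1k\sum_{j=1}^k\exp\{r^2\cos(t+2\pi j/k)\}.$$
For $l<k$, the average over $j$ of $\cos^l(t+2\pi j/k)$ does not depend on $t$. Thus $|\Psi''|\le\sum_{l\ge k}l^2r^{2l}/l!\lesssim\rho^{2k}$. As $\Psi$ is even, $\chi^2\lesssim t^2\rho^{2k}$. Proposition 2(a) with $t=c\min\{1,\rho^{-k}n^{-1/2}\}$ gives
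$$R_n(\Theta^{\rm eq})\gtrsim\min\{1,\rho^{-k}n^{-1/2}\}.\tag{3}$$

**A zigzag in an unknown direction.** If $n\varepsilon^2\le2048$, then $T\lesssim\rho^{-k}n^{-1/2}$ and (3) suffices. Otherwise Lemma 1 provides $M\ge16$ vectors $v$, with $\log M\gtrsim n\varepsilon^2$. Put
$$a_j=j-\frac{k+1}2,\qquad b_j=(-1)^{k-1-j}\binom{k-1}{j-1},\qquad t=c\min\{1,T\}.$$
The $b_j$ are the coefficients of a finite difference of order $k-1$, so $\sum_jb_ja_j^l=0$ for $0\le l\le k-2$.

Let $\theta_v$ have equal weights and means $\rho(a_je_1+tb_jv)$, and let $\theta_0$ be the same with $t=0$. For small $c$, all these parameters are centered and lie in $\Theta^{\rm eq}$. By (1),
$$
\begin{aligned}
\mathrm{KL}(P_{\theta_v},P_{\theta_0})&\lesssim\sum_{i,j}e^{\rho^2a_ia_j}\big(e^{\rho^2t^2b_ib_j}-1\big)\\
&=\rho^2t^2\sum_{l\ge k-1}\frac{\rho^{2l}}{l!}\Big(\sum_jb_ja_j^l\Big)^2+O(\rho^4t^4)\ \lesssim\ t^2\rho^{2k}+t^4\rho^4 .
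\end{aligned}
$$
The last expression is at most $2c^2\varepsilon^2$. So the divergence condition of Proposition 2(b) holds for small $c$.

The $k$th cell of $F_{\theta_v}$ is $A_v=\{x:x_1>h(v^Tx)\}$, where
$$h(y)=\max_{j<k}\Big\{\frac{t(b_j-b_k)}{k-j}\,y+\frac\rho2\Big(a_k+a_j+\frac{t^2(b_k^2-b_j^2)}{k-j}\Big)\Big\}.$$
For small $c$, the maximum at $y=0$ is attained by $j=k-1$, and that line has slope $kt$. By convexity $h$ has slope at least $kt$ on $[0,\infty)$. Also $|h|\le C$ on $[0,3]$.

Take distinct $v,v'$ in the packing. Under $\gamma$, the pair $(v^Tx,v'^Tx)$ is independent of $x_1$ and has correlation in $[-\frac12,\frac12]$. It therefore falls in $[0,1]\times[2,3]$ with probability bounded below. On that event the two thresholds are bounded and differ by at least $kt$. Thus $\gamma(A_v\cap A_{v'})\gtrsim1$ and $\gamma(A_v\triangle A_{v'})\gtrsim t$. By (2) and Proposition 2(b), $R_n(\Theta^{\rm eq})\gtrsim\min\{1,T\}$. ∎

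*Proof of Theorem 4.* The classes are nested, so Theorem 2 supplies the term $T$. For $k=2$ it also supplies $\min\{1,\varepsilon/\rho^2\}$. Two terms remain.

**Moving the weights.** We show that $R_n(\Theta^{\rm bal})\gtrsim\min\{1,\rho^{-2k}n^{-1/2}\}$. By (3), we may assume that $\rho$ is below a small constant.

Consider the map from $(w,a)\in\mathbb R^{2k}$ to the moments $m_l=\sum_jw_ja_j^l$, $0\le l<2k$, near the point $w_j=1/k$, $a_j=2j-k-1$. Its derivative sends $(\dot w,\dot a)$ to the functional
$$f\mapsto\sum_j\big(\dot w_jf(a_j)+k^{-1}\dot a_jf'(a_j)\big)$$
on polynomials of degree less than $2k$. By Hermite interpolation this derivative is invertible. So there is a smooth curve $(w(t),a(t))$ through the point, depending only on $k$, along which $m_0,\dots,m_{2k-2}$ are constant and $m_{2k-1}$ increases by $t$.

For its tangent at $t=0$, the functional above extracts the coefficient of $x^{2k-1}$. Apply it to $(1-2\Lambda_j'(a_j)(x-a_j))\Lambda_j(x)^2$, where $\Lambda_j$ is the $j$th Lagrange basis polynomial for the nodes $a_i$. This gives
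$$\dot w_j=-2\,\frac{\sum_{i\ne j}(a_j-a_i)^{-1}}{\prod_{i\ne j}(a_j-a_i)^2},\qquad\frac{\dot w_{k-1}}{\dot w_k}=\frac{(k-1)^2(H_{k-2}-1)}{H_{k-1}},$$
where $H_l$ is the $l$th harmonic number and $H_0=0$. The ratio is $-1$ for $k=2$, is $0$ for $k=3$, and exceeds $1$ for $k\ge4$. Hence $\dot w_{k-1}\ne\dot w_k$.

For small $|t|$, the parameter $\theta_t=(w_j(t),\rho a_j(t)e_1)_j$ is centered and lies in $\Theta^{\rm bal}$. Its $k$th cell is $\{x_1>h(t)\}$, where
$$h(t)=\max_{j<k}\Big\{\frac{\log(w_j(t)/w_k(t))}{\rho(a_k(t)-a_j(t))}+\frac\rho2\big(a_k(t)+a_j(t)\big)\Big\}.$$
At $t=0$ the maximum is attained by $j=k-1$. For $|t|\le c\rho$ of the appropriate sign, we therefore have $|h(t)|\le C$ and
$$h(t)-h(0)\ge c'|t|/\rho-C\rho|t|\gtrsim|t|/\rho.$$
By (2), $D(F_{\theta_t},F_{\theta_0})\gtrsim|t|/\rho$. Since $|m_l(t)-m_l(0)|\le C^l|t|$ for every $l$, (1) gives
$$\chi^2(P_{\theta_t},P_{\theta_0})\lesssim\sum_{l\ge2k-1}\frac{\rho^{2l}}{l!}\big(m_l(t)-m_l(0)\big)^2\lesssim t^2\rho^{4k-2}.$$
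Apply Proposition 2(a) with $|t|=c\min\{\rho,\rho^{1-2k}n^{-1/2}\}$.

**A hidden light component.** Let $k\ge3$. We show that $R_n(\Theta^{\rm all})\gtrsim\min\{1,\varepsilon/\rho^3\}$. Put
$$w=\tfrac1{23}\min\{\rho,\varepsilon/\rho^2\},\qquad\kappa=\frac{2w\rho}{1-2w}\le\rho.$$
Let $\theta_0$ put weight $\frac12$ on each of $-\rho e_1$ and $\rho e_1$. For $v$ drawn as in Lemma 1, let $\theta_v$ put weights $\frac12$, $\frac12-w$ and $w$ on
$$-\rho e_1,\qquad\rho e_1-\kappa v,\qquad\rho e_1+\rho v.$$
The unused components get weight zero and means $2\rho e_1,3\rho e_1,\dots$. All these parameters are centered and lie in $\Theta^{\rm all}$.

Up to null sets, the first cell of $\theta_0$ is $\{x_1<0\}$. With $y=v^Tx$, the first cell of $\theta_v$ is given by
$$2\rho x_1<\min\{-\log(1-2w)+\kappa y+\kappa^2/2,\ -\log(2w)-\rho y+\rho^2/2\}.$$
It contains $\{x_1<w/\rho,\ 0\le y\le1\}$. By (2), $D(F_{\theta_0},F_{\theta_v})\gtrsim w/\rho$.

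Next, $\ell_{\theta_v}-\ell_{\theta_0}=\psi(x_1)\,g(v^Tx)$, where
$$\psi(x_1)=\tfrac12e^{\rho x_1-\rho^2/2},\qquad g(y)=(1-2w)e^{-\kappa y-\kappa^2/2}+2we^{\rho y-\rho^2/2}-1.$$
Let $q_l=(1-2w)(-\kappa)^l+2w\rho^l$. Then $q_1=0$, and $|q_l|\le4w\rho^2$ for $l\ge2$. Hence
$$\Big|\int g(v^Tx)g(v'^Tx)\,d\gamma\Big|=\Big|\sum_{l\ge2}\frac{q_l^2(v^Tv')^l}{l!}\Big|\le16w^2\rho^4(v^Tv')^2.$$
The function $\ell_{\theta_0}$ depends only on $x_1$ and is at least $\psi$, so $\int\psi^2/\ell_{\theta_0}\,d\gamma\le\frac12$. Since $v,v'\perp e_1$, Lemma 1 gives
$$1+\chi^2(\mathbb E_vP^n_{\theta_v},P^n_{\theta_0})=\mathbb E\Big(\int\frac{\ell_{\theta_v}\ell_{\theta_{v'}}}{\ell_{\theta_0}}d\gamma\Big)^n\le\mathbb Ee^{8nw^2\rho^4(v^Tv')^2}\le\sqrt2.$$
Proposition 2(a) completes the proof. ∎

## 5 Proofs of the Upper Bounds

Lemma 2 converts the distance $K$ into information about means and weights. Proposition 3 uses it to control the subspace, and Proposition 4 to control the fit within the subspace. Proposition 5 turns parameter error into clustering loss, and Proposition 6 combines the last two steps. The theorems are trivial for bounded $n$, so we take $n\ge C$.

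For a finite sum $f(x)=\sum_lc_le^{\mathrm i\xi_l^Tx}$, write $|f|_*=\sum_l|c_l|$. Note that $|fg|_*\le|f|_*|g|_*$.

**Lemma 2.** If all frequencies $\xi_l$ lie in a subspace $W$ and have norm at most $2k$, then for any $\theta,\theta'$,
$$\Big|\sum_jw_jf(\mu_j)-\sum_jw_j'f(\mu_j')\Big|\lesssim|f|_*\,K_W(P_\theta,P_{\theta'}).$$

*Proof.* Fix a unit vector $u\in W$. The difference of the two densities of $u^TX$ is $\phi(t)$ times a real combination of at most $2k$ exponentials $e^{at}$. By Rolle's theorem, it vanishes identically or has at most $2k-1$ zeros. Its integral over any interval is at most $2K_W$ in absolute value, so its $L^1$ norm is at most $4kK_W$. This bounds the difference of the characteristic functions on $W$. Now use $\mathbb E_\theta e^{\mathrm i\xi^TX}=e^{-\|\xi\|^2/2}\sum_jw_je^{\mathrm i\xi^T\mu_j}$. ∎

Our test functions are built from the factors
$$h_{a,b}(x)=\frac{\sin\xi^T(x-b)}{\sin\xi^T(a-b)},\qquad\xi=\frac{a-b}{\|a-b\|\max\{1,\|a-b\|\}}\qquad(a\ne b).$$
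Here $\|\xi\|\le1$, $h_{a,b}(a)=1$ and $h_{a,b}(b)=0$. Both $|h_{a,b}|_*$ and the Lipschitz constant of $h_{a,b}$ are at most $2/\min\{1,\|a-b\|\}$.

**Lemma 3.** Let $\xi$ be uniform on the cube $[-p^{-1/2},p^{-1/2}]^p$. For $v\in\mathbb R^p$ and $0<u\le1$,
$$\Pr\big(|e^{\mathrm i\xi^Tv}-1|<u\min\{1,\|v\|\}\big)\le3pu.$$

*Proof.* Assume $v\ne0$, and condition on all coordinates of $\xi$ except one where $|v_l|$ is largest. Then $\xi^Tv$ is uniform on an interval of length $L\ge2\|v\|/p$. The event requires it to lie within $\delta=2u\min\{1,\|v\|\}$ of $2\pi\mathbb Z$. This has probability at most $2\delta(\frac1{2\pi}+\frac1L)\le3pu$. ∎

Given $\theta$, a subspace $V$ and a point $z$, define
$$t_j=\operatorname{dist}(\mu_j,z+V),\qquad\tau=\sum_jw_j\min\{1,t_j\},\qquad\beta=\sum_{j:\,t_j>\rho/4}w_j.\tag{4}$$
Let $\Pi$ be the orthogonal projection onto $V$, and let $\theta_V=(w_j,\Pi\mu_j)_j$. If $\theta\in\Theta^{\rm all}$, any two means with $t_j\le\rho/4$ have projections at least $\sqrt3\rho/2$ apart. Consequently
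$$K_V(P_\theta,P_{\theta_V})=0,\qquad\operatorname{def}(\theta_V)\le\beta.\tag{5}$$

**Proposition 3.** Let $\theta\in\Theta^{\rm all}$, let $\tilde\theta$ and $V$ be as in Stage 1, and let $\eta=K_U(P_\theta,P_{\tilde\theta})$. For some $z$,
$$\tau\lesssim\min\{\eta\rho^{1-k},\sqrt\eta\},\qquad\beta\lesssim\eta/\rho^2.$$

*Proof.* Let $J=S(\theta)\cup S(\tilde\theta)$, and let $W$ be the space of vectors supported on $J$. Then $V\subseteq W\subseteq U$. Let $z$ agree with $\tilde\mu_1$ on $J$ and with $\mu_1$ elsewhere.

Fix $j$ with $t_j>0$, and put
$$\xi=\frac{(I-\Pi)(\mu_j-z)}{t_j\max\{1,t_j\}}\in W,\qquad g(x)=\sin\xi^T(x-z).$$
Then $g$ vanishes at every $\tilde\mu_i$, and $g(\mu_j)\ge\frac12\min\{1,t_j\}$. Apply Lemma 2 to the nonnegative function $g^2$, and to $g\prod_{i\ne j}h_{\mu_j,\mu_i}$. Both have frequencies in $W$, so
$$w_j\min\{1,t_j\}^2\lesssim\eta,\qquad w_j\min\{1,t_j\}\lesssim\eta\rho^{1-k}.$$
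Both claims follow by summing over $j$, using $w_j\le\sqrt{w_j}$ for the bound $\sqrt\eta$. ∎

We measure parameter error by
$$\Delta(\theta,\theta')=\sum_j\big(|w_j-w_j'|+w_j\min\{1,\|\mu_j-\mu_j'\|\}\big).$$

**Proposition 4.** Let $\theta,\theta'$ have means in $V$, and suppose $K_V(P_\theta,P_{\theta'})\le\eta$ with $\eta>0$. Each of the following holds after relabeling $\theta'$.

(a) If both have equal weights, $\operatorname{def}(\theta)=0$, and $\eta\le c\rho^k$ for a small $c$, then $\Delta(\theta,\theta')\lesssim\eta\rho^{1-k}$.

(b) In general, $\Delta(\theta,\theta')\lesssim\Gamma:=\operatorname{def}(\theta)+\operatorname{def}(\theta')+\eta\rho^{1-2k}$.

*Proof.* (a) Apply Lemma 3 and a union bound in the span of the $2k$ means. This gives $\xi\in V$ with $\|\xi\|\le1$ such that, for any two of the means $a,b$,
$$|e^{\mathrm i\xi^Ta}-e^{\mathrm i\xi^Tb}|\gtrsim\min\{1,\|a-b\|\}.\tag{6}$$
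Let $z_j=e^{\mathrm i\xi^T\mu_j}$ and $z_j'=e^{\mathrm i\xi^T\mu_j'}$. The $z_j$ are at least $c_0\rho$ apart, for a constant $c_0\le1$.

By Lemma 2, the first $k$ power sums of the $z_j$ and of the $z_j'$ differ by $O(\eta)$. By Newton's identities, the polynomials $q(z)=\prod_j(z-z_j)$ and $\tilde q(z)=\prod_j(z-z_j')$ then differ by at most $C_1\eta$ on $|z|\le2$.

Put $r=2C_1\eta(c_0\rho/2)^{1-k}$, which is at most $c_0\rho/3$ for small $c$. On each circle $|z-z_j|=r$ we have $|q|\ge2C_1\eta$. By Rouché's theorem, each of the $k$ disjoint discs contains exactly one root of $\tilde q$. Label that root $z_j'$ and apply (6).

(b) In each parameter, choose a deletion that attains $\operatorname{def}$, and call the other components *kept*. Fix a kept component $j$ of $\theta$ with $w_j>C_2\Gamma$, where $C_2$ is a large constant. Let $B$ be the closed ball of radius $\rho/4$ about $a=\mu_j$. It contains no other kept mean of $\theta$, and at most one kept mean of $\theta'$.

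Let $f=\prod_bh_{a,b}$, where $b$ runs over all means of $\theta$ and $\theta'$ outside $B$. Then $f$ vanishes at those means. Each factor has $|\cdot|_*$ norm and Lipschitz constant at most $8/\rho$. Hence
$$|f|_*\lesssim\rho^{1-2k},\qquad|f(x)-1|\lesssim\|x-a\|/\rho\quad(x\in B).$$
In particular, deleted components contribute $O(\Gamma)$ to the sums in Lemma 2. If $B$ contained no kept mean of $\theta'$, that lemma would give $w_j\lesssim\Gamma$, which is impossible for large $C_2$. So $B$ contains one, say $a'$ with weight $w'$. Then $f$ has at most $2k-2$ factors, and
$$|w_j-w'f(a')|\lesssim\Gamma.\tag{7}$$

If $a'\ne a$, let $u=(a-a')/\|a-a'\|$ and consider $\rho^{-1}f(x)\sin u^T(x-a')$. This function vanishes at $a'$, is $O(1)$ on $B$, and has norm $O(\rho^{1-2k})$. Lemma 2 gives
$$w_j\|a-a'\|/\rho\lesssim\Gamma,\tag{8}$$
which is trivial if $a'=a$. The constants in (7) and (8) do not depend on $C_2$. For large $C_2$, (8) forces $f(a')\ge\frac12$, and so
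$$\tfrac12|w_j-w'|\le|w_j-w'f(a')|+w_j|f(a')-1|\lesssim\Gamma.$$

The balls for different $j$ are disjoint, so this matching is injective. The unmatched components of $\theta$ have total weight $O(\Gamma)$. So do those of $\theta'$, because both weight vectors sum to one. Match them arbitrarily. ∎

**Proposition 5.** Let $\theta\in\Theta^{\rm all}$, let $\theta'$ be arbitrary, and let $\Delta=\Delta(\theta,\theta')$. Then
$$P_\theta(F_\theta\ne F_{\theta'})\lesssim\Delta+\sum_{i<j}\min\{w_i,w_j,\Delta/\rho\}\lesssim\Delta/\rho.$$

*Proof.* Let $f_j$ be $w_j$ times the density of $\mathcal N(\mu_j,I)$, and define $f_j'$ likewise. Then $\sum_j\|f_j-f_j'\|_1\le2\Delta$. Let $A_{ij}=\{(f_i-f_j)(f_i'-f_j')\le0\}$. A point with $F_\theta=i\ne j=F_{\theta'}$ lies in $A_{ij}$, and at such a point
$$\sum_lf_l\le kf_i\le k\big(\min\{f_i,f_j\}+|f_i-f_i'|+|f_j-f_j'|\big).$$

It remains to bound $\int_{A_{ij}}\min\{f_i,f_j\}$. By symmetry assume $0<w_i\le w_j$, the case $w_i=0$ being trivial. The integral is at most $w_i\Pr(\mu_i+Z\in A_{ij})$, where $Z\sim\mathcal N(0,I)$. So it suffices to show that this probability is $O(\kappa/\rho)$ when $\kappa:=\Delta/w_i\le\rho/4$.

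In that case $|w_l'/w_l-1|\le\kappa$ and $\|\mu_l'-\mu_l\|\le\kappa$ for $l\in\{i,j\}$. Let $\delta=\|\mu_i-\mu_j\|\ge\rho$, and let $Z_1$ be the coordinate of $Z$ along $\mu_i-\mu_j$. At the point $\mu_i+Z$,
$$\log(f_i/f_j)=\alpha+\delta Z_1,\qquad\log(f_i'/f_j')=\alpha+\delta'Z_1+Y.$$
Here $\alpha=\log(w_i/w_j)+\delta^2/2$ and $|\delta'-\delta|\le2\kappa\le\delta/2$. The remainder $Y$ is independent of $Z_1$ and satisfies $\mathbb E|Y|\lesssim\kappa(1+\delta)$. Since $\phi(t)$ and $|t|\phi(t)$ are at most one, the probability is
$$\mathbb E\Big|\Phi\Big(\frac\alpha\delta\Big)-\Phi\Big(\frac{\alpha+Y}{\delta'}\Big)\Big|\le\Big|\log\frac{\delta'}\delta\Big|+\frac{\mathbb E|Y|}{\delta'}\lesssim\frac\kappa\rho.\qquad∎$$

**Proposition 6.** Let $\tau,\beta$ be as in (4), let $\hat\theta$ have means in $V$, and let $\zeta>0$.

(a) If $\theta\in\Theta^{\rm eq}$, $\hat\theta$ has equal weights, and $K_V(P_\theta,P_{\hat\theta})\le\zeta$, then $L_\theta(F_{\hat\theta})\lesssim\tau/\rho+\zeta/\rho^k$.

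(b) Suppose that
$$K_V(P_\theta,P_{\hat\theta})+\rho^{2k-1}\operatorname{def}(\hat\theta)\le\zeta+\rho^{2k-1}\beta.$$
If $\theta\in\Theta^{\rm bal}$, then $L_\theta(F_{\hat\theta})\lesssim\tau/\rho+\zeta/\rho^{2k}$. If $\theta\in\Theta^{\rm all}$, the same bound holds after adding $\beta/\rho$ when $k\ge3$, or $\beta$ when $k=2$.

For $\Theta^{\rm eq}$ and $\Theta^{\rm bal}$, the hypotheses involving $\zeta$ are needed only when $\beta=0$.

*Proof.* If $\theta\in\Theta^{\rm bal}$ and $\beta>0$, then $\tau/\rho\ge1/(8k)$ and the bounds are trivial. So for the two smaller classes we may assume $\beta=0$. In (a) we may likewise assume $\zeta\le c\rho^k$.

Obtain $\theta'$ from $\hat\theta$ by adding $(I-\Pi)z$ to every mean. This shift is orthogonal to $V$, so $F_{\theta'}=F_{\hat\theta}$. Under any labeling, $\Delta(\theta,\theta')\le\tau+\Delta(\theta_V,\hat\theta)$. By (5) and Proposition 4, some labeling has
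$$\Delta(\theta,\theta')\lesssim\tau+\zeta\rho^{1-k}\ \text{ in (a)},\qquad\Delta(\theta,\theta')\lesssim\tau+\beta+\zeta\rho^{1-2k}\ \text{ in (b)}.$$
Apply Proposition 5, whose proof allows any rule for breaking ties. When $k=2$ and $\beta>0$, use its first inequality together with $\min\{w_1,w_2\}\le\beta$. ∎

*Proof of Theorems 1 and 3.* For a class of sets of VC dimension $v$, the expected maximal deviation of an $N$-point empirical measure from its law is at most a universal constant times $\sqrt{v/N}$ (Vershynin, 2018, Theorem 8.3.23).

Let $r=\min\{2s,d\}$. The half-spaces with normals in $U$ form a union of $\binom dr$ classes of VC dimension $r+1$. If they shatter $v\ge r+1$ points, Sauer's lemma gives $2^v\le(ed/r)^r(ev/(r+1))^{r+1}$. Hence $v\lesssim s\log(ed/s)$. The true parameter is feasible in Stage 1, so the distance $\eta$ in Proposition 3 is at most $2K_U(\mathbb P_1,P_\theta)+1/n$. Thus $\mathbb E\eta\lesssim\varepsilon$, and by Jensen's inequality
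$$\mathbb E\tau/\rho\lesssim T,\qquad\mathbb E\beta\lesssim\varepsilon/\rho^2.$$

In Stage 2, compare $\hat\theta$ with the feasible point $\theta_V$. By (5), the hypothesis of Proposition 6 holds with $\zeta=2K_V(\mathbb P_2,P_\theta)+1/n$. The space $V$ has dimension less than $k$ and is independent of $\mathbb P_2$, so $\mathbb E\zeta\lesssim n^{-1/2}$. Take expectations in Proposition 6. ∎

*Proof of Theorem 5.* Let $N=\lfloor n/8\rfloor$, and form two batches of $N$ disjoint pairs $(X_i,X_i')$ from the first half of the sample. For the analysis, fix a set $S\supseteq S(\theta)$ of size $s$. Note that $\sqrt{s/n}\le\varepsilon\le\bar\varepsilon\le c\rho^2$.

**Screening.** Let $Y$ be the $N\times d$ matrix with rows $(X_i-X_i')/\sqrt2$ from the first batch. Then $Y=M+Z$, where the rows of $M$ have the form $(\mu_j-\mu_{j'})/\sqrt2$ and $Z$ is an independent standard Gaussian matrix. A subscript $l$ on these matrices denotes a column. If $s=d$, let $\hat S=\{1,\dots,d\}$. Otherwise let
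$$\hat S=\{l:\|Y_l\|^2/N>1+4\alpha\},\qquad\alpha=\sqrt{\log(nd)/N}\le1.$$
In the latter case we use the Gaussian tail bound and the inequality $\Pr(|\chi^2_N-N|>2\sqrt{Nx}+2x)\le2e^{-x}$ (Laurent and Massart, 2000). With probability $1-O(1/n)$, every column satisfies
$$\big|\|Z_l\|^2/N-1\big|\le4\alpha,\qquad|M_l^TZ_l|\le\|M_l\|\sqrt{2\log(nd)}.$$
Then $\hat S\subseteq S$, and $\|M_l\|^2/N\lesssim\alpha$ for $l\notin\hat S$. In both cases, therefore, $\sum_{l\notin\hat S}\|M_l\|^2/N\lesssim\bar\varepsilon$. By Hoeffding's inequality, with probability $1-O(1/n)$ every ordered pair of labels also occurs in at least $N/(8k^2)$ rows. Let $\mathcal E_0$ be the event that all these statements hold.

**Principal components.** A superscript $\circ$ denotes restriction to the columns in $\hat S$. Let $V_0\subseteq\mathbb R^{\hat S}$ be spanned by the top $\min\{k-1,|\hat S|\}$ right singular vectors of $Y^\circ$, and let $\Pi_0$ be its projection. Choose an orthogonal projection $Q$ in $\mathbb R^{\hat S}$ of the same rank with $M^\circ Q=M^\circ$. With $E=M^\circ(I-\Pi_0)$,
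$$0\ge\|Y^\circ Q\|_F^2-\|Y^\circ\Pi_0\|_F^2=\|E\|_F^2+2\langle E,Z^\circ\rangle+\operatorname{tr}\big[(Z^{\circ T}Z^\circ-NI)(Q-\Pi_0)\big].$$
Let $H$ project onto the column space of $M$. It has rank less than $k$, and $HE=E$. On $\mathcal E_0$, the display and the Cauchy–Schwarz inequality give
$$\|E\|_F^2/N\lesssim A:=N^{-1}\big(\|HZ_S\|_F^2+\|Z_S^TZ_S-NI\|_{\rm op}\big).$$
We have $\mathbb E\|HZ_S\|_F^2\le ks$, and $\mathbb E\|Z_S^TZ_S-NI\|_{\rm op}\lesssim\sqrt{Ns}+s$ (Vershynin, 2018, Theorem 4.6.1). So $\mathbb EA\lesssim\varepsilon$.

Let $z=\sum_jw_j\mu_j$ and $y_j=(I-\Pi_0)(\mu_j-z)$. On $\mathcal E_0$ the $y_j$ are supported on $S$, and
$$\max_j\|y_j\|^2\lesssim\|M(I-\Pi_0)\|_F^2/N\lesssim A+\bar\varepsilon.$$
Let $\mathcal E=\mathcal E_0\cap\{\max_j\|y_j\|\le\rho/4\}$. For small $c$, the inequalities of Markov and Jensen give
$$\Pr(\mathcal E^c)\lesssim\varepsilon/\rho^2,\qquad\mathbb E\big[1_{\mathcal E}\max_j\|y_j\|\big]\lesssim\sqrt{\bar\varepsilon}.\tag{9}$$
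On $\mathcal E$ the points $\Pi_0\mu_j$ are at least $\rho/2$ apart, so $V_0\ne\{0\}$. If $V_0=\{0\}$, the procedure returns an arbitrary rule.

**Enlarging the subspace.** Draw $\xi_1,\dots,\xi_k\in V_0$ independently from the cube of Lemma 3, in orthonormal coordinates. From the second batch compute, for $1\le r\le k$ and $0\le l<k$,
$$\hat u_{rl}=\frac1N\sum_ie^{\mathrm il\xi_r^TX_i}(I-\Pi_0)(X_i-X_i').$$
Obtain $\tilde u_{rl}$ by keeping the $s$ entries of largest modulus. Let $V$ be spanned by $V_0$ and the real and imaginary parts of all the $\tilde u_{rl}$. Then $\dim V\le3k^2$.

Condition on the first batch, assuming $\mathcal E$, and on the $\xi_r$. Put $z_{rj}=e^{\mathrm i\xi_r^T\mu_j}$. Split $X_i-X_i'$ into its mean part and its noise part. Since $\sum_jw_jy_j=0$, the mean parts contribute to $\hat u_{rl}$ an average of bounded independent vectors with expectation
$$u_{rl}=e^{-l^2\|\xi_r\|^2/2}\sum_jw_jz_{rj}^ly_j .$$
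This vector is supported on $S$, and the expected Euclidean deviation from it is $O(n^{-1/2})$.

The projected noise is independent of the phases, because $\xi_r\in V_0$. Given the phases, its contribution has centered Gaussian real and imaginary parts, each with covariance at most $2I/N$. Write $\|u\|_{(s)}=\max_{|J|\le s}\|u_J\|$. Taking a $\frac12$-net of size at most $5^s$ on each of the $\binom ds$ coordinate spheres gives $\mathbb E\|\hat u_{rl}-u_{rl}\|_{(s)}\lesssim\varepsilon$.

Drop the subscripts for a moment, and let $J$ be the retained set. Then $\|\hat u_{S\setminus J}\|\le\|\hat u_{J\setminus S}\|=\|(\hat u-u)_{J\setminus S}\|$. It follows that
$$\|\tilde u-u\|\le\|(\hat u-u)_J\|+\|u_{S\setminus J}\|\le3\|\hat u-u\|_{(s)}.$$
So, conditionally, $\mathbb E\|\tilde u_{rl}-u_{rl}\|\lesssim\varepsilon$.

Let $\kappa=\rho^{-1}\max_r\min_{i\ne j}|z_{ri}-z_{rj}|$. By Lemma 3 and independence of the $\xi_r$, we have $\Pr(\kappa<t)\lesssim t^k$ given the first batch. Hence $\mathbb E\kappa^{1-k}\lesssim1$. For the maximizing $r$, Lagrange interpolation at the nodes $z_{r1},\dots,z_{rk}$ gives
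$$w_jy_j=\sum_{l<k}c_lu_{rl},\qquad|c_l|\lesssim(\kappa\rho)^{1-k}.$$
The real part of $\sum_lc_l\tilde u_{rl}$ lies in $V$. Since $V\supseteq V_0$ and $w_j\ge1/(2k)$,
$$t_j=\operatorname{dist}(y_j,V)\lesssim(\kappa\rho)^{1-k}\sum_{r,l}\|\tilde u_{rl}-u_{rl}\|.$$
Also $t_j\le\|y_j\|$. Together with (9), these bounds yield
$$\mathbb E[1_{\mathcal E}\tau]\lesssim\min\{\varepsilon\rho^{1-k},\sqrt{\bar\varepsilon}\}.\tag{10}$$

**Fitting.** Run the appropriate version of Stage 2 over polynomially many candidates. Each candidate mean is $\Pi X_i+g$, where $X_i$ is in the second half of the sample and $g\in V$ has orthonormal coordinates in $n^{-1}\mathbb Z\cap[-n,n]$. Unknown weights are restricted to multiples of $1/n$.

With probability $1-O(1/n)$, every component contributes a point with $\|\Pi(X_i-\mu_j)\|\le n$. Then some candidate $\theta'$ is within $O(1/n)$ of $\theta_V$ in every parameter, so $K_V(P_{\theta'},P_\theta)\lesssim1/n$. If $\beta=0$, it also has $\operatorname{def}(\theta')=0$, because the means of $\theta_V$ are at least $\sqrt3\rho/2$ apart and $1/n\le c\rho$.

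To evaluate the criterion, simulate one standard Gaussian sample $W_1,\dots,W_n$ in $V$. Replace each $P_{\theta'}$ by $n^{-1}\sum_{i,j}w_j'\delta_{\mu_j'+W_i}$. Translates of half-spaces are half-spaces. So, for all candidates at once, this changes the criterion by at most the $K_V$ distance between the empirical and true laws of the $W_i$, which has expectation $O(n^{-1/2})$. The criterion can now be computed by enumerating the $n^{O(k^2)}$ ways in which a half-space cuts $O(n)$ points of $V$.

Thus, when $\beta=0$, the hypothesis of Proposition 6 holds with $\mathbb E\zeta\lesssim n^{-1/2}$, where we take $\zeta=2$ on the exceptional event. The risk is at most a constant times
$$\Pr(\mathcal E^c)+\mathbb E[1_{\mathcal E}\tau]/\rho+\rho^{-m}n^{-1/2}.$$
Apply (9) and (10), and note that $\varepsilon/\rho^2\le\min\{\varepsilon/\rho^k,\sqrt{\bar\varepsilon}/\rho\}$. ∎

## 6 Conclusion

For any fixed number of spherical Gaussians with small separation, we have found the order of the minimax clustering error in $n$, $d$, $s$ and $\rho$. It consists of a cost for locating the span of the means and a dimension-free cost for resolving the mixture within that span. With three or more components of unrestricted weight, there is also a cost for components too light to locate.

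Several questions remain. We have not tracked how the constants grow with $k$. Our estimators use $k$, $s$ and $\sigma$, and those for unknown weights also use $\rho$. The polynomial-time guarantee does not cover arbitrary weights, and in the sparse case it needs $n\gtrsim s^2\log(nd)/\rho^4$. The low-degree evidence of Löffler, Wein and Bandeira (2022) suggests that a requirement of this kind cannot be avoided in general. Components with an unknown non-spherical covariance are not treated here.
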